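\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square,authoryear]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\side}{\operatorname{side}}
\newcommand{\loke}{\textsc{LoKE}}
\newcommand{\scan}{\textsc{Scan}}
\newcommand{\design}{\textsc{Design}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Gaussian Process Optimization with Local Dictionaries:\\
Near-linear Time Regardless of the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for Gaussian process (GP) optimization summarize the posterior with a dictionary whose size is about the effective dimension, or equivalently, up to logarithms, the information gain $\gamma_T$. Their runtime is polynomial in this size. For instance, BBKB needs $\tO(TA\gamma_T^2)$ time for $T$ evaluations among $A$ candidates. For rough kernels or small bandwidths $\gamma_T$ is a power of $T$, and such bounds are far from linear.

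We introduce \loke{} (Local Kernel Elimination), a deterministic algorithm with regret $\cO(\sqrt{T\gamma_T\log A})$ that uses $\lceil\log_2\log_2T\rceil$ batches. In any fixed input dimension, for every scale mixture of Gaussian kernels (this includes all Mat\'ern kernels, at any bandwidth) and every finite candidate set given to polylogarithmic precision, it runs in $\tO(T+A)$ time, however large $\gamma_T$ is. Here $\gamma_T$ is the information gain of the given kernel on the given set, and the constant in the regret is universal. The result rests on a new decomposition: the candidates can be split into groups, each with its own dictionary of polylogarithmic size, so that the dictionaries together hold $\cO(\gamma_T)$ points. For an arbitrary kernel, \loke{} has the same regret and runs in $\tO(T+A\gamma_T^2)$ time.
\end{abstract}

\section{Introduction}

In GP optimization a learner looks for the maximum of an unknown function $f$, whose regularity is described by a kernel $k$. It has a set $\cA$ of $A$ candidates and a budget of $T$ experiments. In experiment $t$,
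\begin{enumerate}
\item it names a candidate $x_t\in\cA$;
\item it loses $\max_{x\in\cA}f(x)-f(x_t)$;
\item it is told, possibly after a delay, a noisy value $y_t$ of $f(x_t)$.
\end{enumerate}
The total loss is the regret $R_T$. When $T$ and $A$ are large, two other costs matter as well.

\textbf{Experimental scalability.}
Experiments that do not depend on each other's outcomes can be run together as a batch, so the waiting time is governed by the number of batches. This cost is well understood. Regret $\tO(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain, was obtained by \citet{valko}, then with $\cO(\log T)$ batches by \citet{camilleri}, and with $\cO(\log\log T)$ batches by \citet{li}. \citet{mcs} sharpen the last result. Order $\log\log T$ batches are needed already for two candidates \citep{perchet}, and \citet{ms} show that $\sqrt{T\gamma_T}$ is the right order of regret, up to logarithms, for every non-constant kernel.

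\textbf{Computational scalability.}
GP-UCB \citep{srinivas} uses exact posteriors, at a cost cubic in $T$. Sparse methods such as BKB \citep{bkb} replace the history by a dictionary of $\tO(\gamma_T)$ points and compare each candidate with the whole dictionary. This is cheap when $\gamma_T$ is polylogarithmic. However, for the Mat\'ern-$\nu$ kernel on a $d$-dimensional cube $\gamma_T$ grows like $T^{d/(2\nu+d)}$, and it is large for the Gaussian kernel too when the bandwidth is small.

\textbf{State of the art.}
Our starting point is the main result of \citet[Thms.~1 and~2]{bbkb}. Their algorithm BBKB has regret $\tO(\gamma_T\sqrt T)$, uses $\tO(\gamma_T)$ batches, and runs in $\tO(TA\gamma_T^2)$ time. \citet{mini} evaluate few distinct candidates many times each. They keep the regret and the batch count, and need $\tO(T+\gamma_T^4)$ time plus $\tO(\gamma_T)$ maximizations of the acquisition function. With enumeration and incremental updates this amounts to $\tO(T+A\gamma_T^2+\gamma_T^4)$. \citet{sbpe} reach regret $\tO(\sqrt{T\gamma_T})$ with $\tO(\gamma_T)$ inducing points, but maximize a sparse posterior variance at every step. All these runtimes are polynomial in $\gamma_T$.

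Another line of work fits a separate model on each cell of a partition. \citet{janz} do this with Mat\'ern GPs, and \citet{liu} with polynomials for H\"older functions. Their partitions are tuned to a smoothness exponent on a cube. Their guarantees are stated through that exponent, and do not scale with the information gain of the candidate set at hand.

\textbf{Contributions.}
We remove $\gamma_T$ from the runtime for the standard radial kernels in fixed dimension. Our algorithm, \loke, has regret $\tO(\sqrt{T\gamma_T})$, uses $\lceil\log_2\log_2T\rceil$ batches, and runs in time
\[
\tO\big(T+A\min\{\gamma_T,r\}^2\big).
\]
Here $r$ is the numerical rank of the interaction between a cube and the points far from it. For all scale mixtures of Gaussians $r$ is polylogarithmic, uniformly over the kernel and the candidate set. The runtime is then, up to logarithms, the time needed to read the candidates and the feedback. As an example, take $A=T$ and $\gamma_T=\sqrt T$, the rate of the Mat\'ern-$5/2$ kernel in five dimensions. The bounds above are $\tO(T^3)$ for BBKB, $\tO(T^2)$ for \citet{mini}, and $\tO(T)$ for \loke.

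The regret rate and the order of the batch count are known, and the $\gamma_T^2$ branch of the runtime follows by combining known techniques. What is new, to our knowledge, is the $r^2$ branch and the result behind it (Lemma~\ref{lem:main}): small local GPs that share no data need only a universal constant times the experiments guaranteed for one global GP.

\section{Preliminaries}

\textbf{Setting.}
Let $A\ge2$ and $T\ge16$. The kernel is positive semi-definite with $k(x,x)\le1$. Its feature map is $\phi$, and $f$ has RKHS norm at most $F$, so that $|f|\le F$. The feedback is $y_t=f(x_t)+\eta_t$ with independent $\eta_t\sim\mathcal N(0,\xi^2)$. Fix $\lambda\ge1$ and let
\[
\gamma_T=\max_{X\in\cA^T}\tfrac12\log\det(I+K_X/\lambda),\qquad\gamma=\max\{1,\gamma_T\},
\]
where $K_X$ is the kernel matrix of the sequence $X$. Up to logarithms, $\gamma_T$ is the largest effective dimension of such a sequence. The learner knows $T$, $F$ and $\xi$, but not $\gamma$. Operations on real numbers and kernel evaluations are exact and have unit cost. The notation $\cO$ hides only universal constants. Throughout,
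\[
\eps=\frac1{4AT},\qquad L=\lceil\log(1+AT)\rceil .
\]

\textbf{Posteriors with repeated evaluations.}
Let $S=(x_1,\dots,x_m)$ be a list of distinct candidates. Suppose each is evaluated $h$ times, with average feedback $\bar y_j$ at $x_j$. Put $V_S=\lambda I+h\sum_j\phi(x_j)\phi(x_j)\tr$ and $k_S(x)=(k(x_j,x))_j$. The posterior mean and the rescaled posterior variance are
\begin{align*}
\mu_S(x)&=h\,\phi(x)\tr V_S^{-1}\textstyle\sum_j\phi(x_j)\bar y_j
=k_S(x)\tr\big(K_S+\tfrac\lambda hI\big)^{-1}\bar y,\\
\sigma_S^2(x)&=\phi(x)\tr V_S^{-1}\phi(x)
=\tfrac1\lambda\Big(k(x,x)-k_S(x)\tr\big(K_S+\tfrac\lambda hI\big)^{-1}k_S(x)\Big).
\end{align*}
As in \citet{mini}, their cost depends on $m$ and not on $h$. The value of $h$ will be clear from the context.

\textbf{Independent lists.}
We say that $S$ \emph{covers} $P\subseteq\cA$ if $\sigma_S^2(x)\le1/h$ for all $x\in P$. We say that $S$ is \emph{independent} if $\sigma^2_{(x_1,\dots,x_{j-1})}(x_j)>1/h$ for all $j$. Deleting points increases variances, so a sublist of an independent list is independent. By the matrix determinant lemma, an independent list satisfies
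\begin{equation}\label{eq:det}
\det\big(I+\tfrac h\lambda K_S\big)=\prod_{j=1}^m\Big(1+h\,\sigma^2_{(x_1,\dots,x_{j-1})}(x_j)\Big)\ge2^m .
\end{equation}

The routine $\scan(P,h,M)$ starts from the empty list, goes through $P$ once, and appends $x$ whenever its current variance exceeds $1/h$. It stops, and is said to \emph{overflow}, if the list reaches length $M$. Its list is always independent. Appending $x$ changes its variance from $\sigma^2$ to $\sigma^2/(1+h\sigma^2)<1/h$, so without overflow the list covers $P$. If the final length is $m$, maintaining $(K_S+\frac\lambda hI)^{-1}$ by block updates gives a cost of $\cO(|P|(1+m)^2)$. This is a regularized form of the sparsification test of \citet{engel}, and independent lists are close to the eluder sequences of \citet{russo}.

\textbf{Far-field rank.}
Suppose the candidates are distinct points of $\mathbb R^d$. After translating and rescaling, $\cA\subset[0,1)^d$. Let $H\ge1$ be an integer such that distinct candidates are at $\ell_\infty$ distance at least $2^{-H}$. For example, $H$ can be the number of bits per coordinate. A \emph{cube} is a set $Q=\prod_i[c_i,c_i+\ell)$. We write $\side(Q)=\ell$ and $3Q=\prod_i[c_i-\ell,c_i+2\ell)$.

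\begin{definition}
The kernel has \emph{far-field rank} at most $r$, for an integer $r\ge1$, if for every cube $Q$ the matrix $[k(x,x')]_{x\in\cA\cap Q,\;x'\in\cA\setminus3Q}$ is entrywise within $\eps$ of a matrix of rank at most $r$.
\end{definition}

This is the property on which fast multipole methods and hierarchical matrices are built \citep{greengard,hackbusch}. It does not constrain interactions between nearby points. The following bound is of a standard type, and is proved in Appendix~\ref{app:far}.

\begin{proposition}\label{prop:far}
Let $k(x,x')=\int_{[0,\infty)}e^{-t\|x-x'\|^2}\,\pi(dt)$ for a probability measure $\pi$. Then the far-field rank is at most
$r=\big(\lceil2\sqrt d\,\rceil\,\lceil d+\log_2(d/\eps)\rceil\big)^d$.
\end{proposition}

These scale mixtures are exactly the continuous normalized radial kernels that are positive semi-definite in every dimension \citep{schoenberg}. They include the Gaussian, Mat\'ern, rational quadratic and powered exponential kernels. The class is closed under rescaling of the inputs, and coordinate-wise lengthscales are handled by rescaling each coordinate.

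\section{Batch GP Optimization with Local Dictionaries}\label{sec:main}

\loke{} keeps a set $U$ of active candidates. In each batch it partitions $U$ into groups and covers each group by a short list, which is the dictionary of that group. It evaluates every listed point $h$ times, fits one GP per group, and discards the candidates whose estimate is too low.

\subsection{The algorithm}

\textbf{Sweeps.}
For a shift $u\in[0,1)$, the \emph{$u$-cubes} are the sets $-u\mathbf 1+\ell(z+[0,1)^d)$ with $z\in\mathbb Z^d$ and $\ell\in\{2^{-H},\dots,\frac12,1,2\}$. Those that meet $U$ form a tree with $H+2$ levels. Its root has side $2$, and each leaf holds one candidate.

A \emph{sweep} visits this tree from the leaves to the root. Each cube $Q$ receives a set $P(Q)$ and passes a set $O(Q)$ to its parent. For a leaf, $P(Q)=O(Q)=U\cap Q$. For any other cube, $P(Q)$ is the union of $O(Q')$ over its children $Q'$, and one of two things happens.
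\begin{itemize}
\item $Q$ \emph{passes}, and $O(Q)=P(Q)$.
\item $Q$ \emph{overflows}, and $O(Q)=\emptyset$. For each child $Q'$, the set $O(Q')$, if non-empty, becomes a \emph{group} $g$ with \emph{home cube} $Q_g=Q'$.
\end{itemize}
At the end $O(\text{root})$, if non-empty, becomes a group whose home cube is the root. The groups partition $U$.

In the algorithm, $Q$ overflows exactly when $\scan(P(Q),h,M)$ does. Each group $g$ thus has an independent list $S_g$ of length less than $M$ that covers it, namely the list obtained by scanning at its home cube. The \emph{size} of the partition is $\sum_g|S_g|$.

\textbf{Parameters.}
Given a bound $r$ on the far-field rank, let $a=24\cdot6^d$ and $J=ad2^d+1$. Note that $J$ is odd. Let $\theta$ be the power of two in $(3J,6J]$, and set
\[
M_0=arL,\qquad M=a(\theta+1)^dM_0,\qquad\Mbar=M\big\lceil\sqrt{J(H+2)}\,\big\rceil .
\]
Thus $\Mbar=2^{\cO(d^2)}rL\sqrt H$. If no bound $r$ is known, or the candidates have no coordinates, we set $\Mbar=\infty$. No sweep is then ever run.

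\begin{algorithm}[t]
\caption{$\design(U,h,n)$}
\begin{algorithmic}[1]
\STATE Run $\scan(U,h,\min\{\Mbar,\lfloor n/h\rfloor+1\})$
\STATE If it does not overflow, return the single group $U$ with its list
\STATE If $\Mbar>n/h$, fail
\STATE Run a sweep with cap $M$ for each shift $u\in\{0,\frac1J,\dots,\frac{J-1}J\}$
\STATE Return the partition of smallest size if that size is at most $n/h$; otherwise fail
\end{algorithmic}
\end{algorithm}

\textbf{Batches.}
The outer loop is batched elimination as in \citet{li}, on a variant of the doubly exponential grids of \citet{perchet}. Let
\[
B=\lceil\log_2\log_2T\rceil,\quad t_j=T\,2^{-2^j-j},\quad n_i=\lceil t_{B-i}\rceil\ \ (1\le i<B),\quad n_B=T-\sum_{i<B}n_i .
\]
Since $\sum_{i<B}n_i\le T/4+B-1$, we have $n_B>0$. For a confidence level $\delta\in(0,1)$ let $\delta_i=2^{i-B}\delta$ and
\[
\beta_i(m)=\sqrt\lambda F+\xi\Big(\min\big\{\sqrt m,\sqrt{2\log(2A)}\big\}+\sqrt{2\log(1/\delta_i)}\Big).
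\]

\begin{algorithm}[t]
\caption{\loke}
\begin{algorithmic}[1]
\STATE $U_1=\cA$
\FOR{$i=1,\dots,B-1$}
\STATE Run $\design(U_i,h,n_i)$ for every power of two $1\le h\le n_i$
\IF{every call fails}
\STATE Evaluate one candidate of $U_i$ for $n_i$ steps, and set $U_{i+1}=U_i$
\ELSE
\STATE Keep the successful call with the largest $h=h_i$, and let $m_i$ be its size
\STATE Evaluate each listed point $h_i$ times
\STATE Spend the other $n_i-m_ih_i$ steps on one candidate of $U_i$, ignoring their feedback
\STATE For each group $g$ and $x\in g$, set $\mu(x)=\mu_{S_g}(x)$, using this batch only
\STATE $U_{i+1}=\{x\in U_i:\mu(x)\ge\max_{U_i}\mu-2\beta_i(m_i)/\sqrt{h_i}\}$
\ENDIF
\ENDFOR
\STATE Evaluate one candidate of $U_B$ for $n_B$ steps
\end{algorithmic}
\end{algorithm}

\subsection{Computational analysis}

\begin{theorem}\label{thm:time}
Run \loke{} with a valid bound $r$ on the far-field rank, or on an arbitrary kernel with $\Mbar=\infty$. The following hold for every realization of the noise.
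\begin{itemize}
\item[1)] The dictionaries of a batch hold at most $28\gamma$ points in total, and each holds fewer than $\Mbar$.
\item[2)] The number of batches is $\lceil\log_2\log_2T\rceil$.
\item[3)] The runtime is $\cO\big(T+A\min\{\gamma,\Mbar\}^2\log T\log\log T\big)$.
\end{itemize}
In particular, for every scale mixture of Gaussian kernels, with $r$ as in Proposition~\ref{prop:far}, the runtime is
\[
\cO\Big(T+2^{\cO(d^2)}\,AH\,\log^{2d+4}(AT)\Big).
\]
\end{theorem}

The last bound does not involve the smoothness, the bandwidth or the information gain. A list of $A$ candidates with $H$-bit coordinates has length $AdH$, so for fixed $d$ the runtime is near-linear in the size of the input.

\subsection{Regret analysis}

\begin{theorem}\label{thm:regret}
Under the conditions of Theorem~\ref{thm:time}, with probability at least $1-\delta$,
\[
R_T\le C\Lambda\sqrt{T\gamma},\qquad
\Lambda=\sqrt\lambda F+\xi\sqrt{\min\{\gamma,\log A\}+\log(2/\delta)} .
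\]
The constant $C$ is universal. In particular, it does not depend on $d$, $r$ or $H$.
\end{theorem}

\textbf{Discussion.}
In terms of $\gamma$, the regret bound of BBKB has order $\sqrt T\big(\xi\gamma+\xi\log(1/\delta)+F\sqrt{\lambda\gamma}\big)$. The bound of Theorem~\ref{thm:regret} is never of larger order. It is also close to optimal for each kernel and candidate set separately. Take $\xi=F=\lambda=1$, and suppose $\phi(\cA)$ has diameter bounded away from zero. Then the minimax regret is $\Omega(\sqrt{T\gamma_T/\log T})$ \citep{ms}, so at constant confidence the gap is a factor $\cO(\sqrt{\log A\log T})$.

There are some limitations. BBKB's bounds are stated for the effective dimension of the realized trajectory, which can be smaller than $\gamma_T$, and ours are not. \loke{} needs the horizon. The $\gamma$-free runtime is exponential in $d$, and its constants are large. Our claims are asymptotic, and we report no experiments.

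\textbf{Proof sketch.}
Ignoring the data of other groups does not harm the validity of a confidence interval, since $f$ has norm at most $F$ in each local model. The danger is redundancy. Different groups might spend experiments on the same directions of the RKHS, and the dictionaries together might then be much larger than $\gamma$. The first lemma shows that this can only happen if the interaction between the lists has high rank.

\begin{lemma}\label{lem:rank}
Let $h\le T/(8\gamma)$. Let $S$ be a concatenation of disjoint independent lists, and let $E$ be the strictly block lower triangular part of $K_S$, with one block per list. If $E$ is entrywise within $\eps$ of a matrix of rank $\rho$, then $|S|\le6\gamma+6\rho L$. In particular, every independent list has length at most $6\gamma$.
\end{lemma}

The far-field rank controls interactions between groups that are not adjacent. A colouring argument then bounds the number of groups. Call a sweep an \emph{$N$-sweep} if $P(Q)$ contains an independent list of length $N$ whenever $Q$ overflows.

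\begin{lemma}\label{lem:count}
Let $h\le T/(8\gamma)$ and $N\ge12rL$. An $N$-sweep with at least one overflow produces at most $a\gamma/N$ groups.
\end{lemma}

This gives a size of $2^{\cO(d)}\gamma$. To remove the dependence on $d$, we compare the sweeps of the algorithm with a much finer reference partition. For some shift, few listed points lie in reference groups near the boundary of their home cube. The other points interact with larger groups only through the far field.

\begin{lemma}\label{lem:main}
Let $h\le T/(8\gamma)$ and $U\subseteq\cA$. At least one of the $J$ sweeps in line 4 of \design{} has size at most $14\gamma$.
\end{lemma}

The lemmas are proved in Appendix~\ref{app:size} and the theorems in Appendix~\ref{app:thms}.

\section{Extensions}

\textbf{A lighter variant.}
One can use the single shift $u=0$ with $M=12rL$ and $J=1$. By Lemmas~\ref{lem:rank} and~\ref{lem:count}, the sweep has size at most $a\gamma$ when $h\le T/(8\gamma)$. The proofs in Appendix~\ref{app:thms} then apply with $a$ in place of $14$. The regret bound grows by a factor $2^{\cO(d)}$, and the runtime becomes $\cO(T+AH(d+r^2L^2)\log T\log\log T)$.

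\textbf{Non-stationary kernels.}
Only the far-field rank is used. It does not increase when $k$ is replaced by $s(x)k(x,x')s(x')$, for any function $s$ with $|s|\le1$. For a convex combination of kernels the ranks add. For a product of two kernels, the ranks at precision $\eps/3$ multiply. Hence the runtime stays near-linear for every kernel built from Gaussian scale mixtures by a bounded number of these operations.

\textbf{Uniform estimation.}
Suppose $T\ge14\gamma$, and run a single batch with $U=\cA$ and $n=T$. By \eqref{eq:h} and \eqref{eq:conf} below, with probability $1-\delta$ we get $\max_{x\in\cA}|\mu(x)-f(x)|=\cO(\Lambda\sqrt{\gamma/T})$. This is the rate obtained by \citet{sbpe} with sparse uncertainty sampling. Here the design and all $A$ predictions are computed within the time of Theorem~\ref{thm:time}.

\appendix

\section{Expanded discussion}\label{app:far}

\subsection{Relationship with fast kernel solvers}
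Low far-field rank gives fast products with a kernel matrix. A GP posterior also needs the inverse of that matrix, which is harder. The solver of \citet{ambikasaran} compresses blocks between adjacent regions, whose rank generally grows with the number of points when $d>1$. The near-linear guarantees of \citet{schafer} concern Green's functions of elliptic operators at well-spread points. \loke{} does not approximate the global posterior. It also never builds a far-field expansion: the expansions appear only in the analysis.

\subsection{Far-field rank of radial kernels (proof of Proposition~\ref{prop:far})}
Let $\side(Q)=\ell$ and $\varrho=\ell/(2\sqrt d)$. Split $Q$ into $\lceil2\sqrt d\,\rceil^d$ equal subcubes. Fix one of them, with centre $c$. Its points satisfy $\|x-c\|_\infty\le\varrho/2$. Fix also $t\ge0$ and $x'\notin3Q$, so that $\|c-x'\|\ge\ell$.

Consider the entire function $\psi(z)=\exp(-t\sum_i(z_i-x'_i)^2)$ on $\mathbb C^d$. If $|z_i-c_i|\le\varrho$ for all $i$, then $z=c+v+\mathrm iw$ with real vectors $v,w$ of norm at most $\ell/2$. Hence
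\[
\operatorname{Re}\sum_i(z_i-x'_i)^2=\|c+v-x'\|^2-\|w\|^2\ge0,
\]
and $|\psi(z)|\le1$. By Cauchy's estimates, the Taylor coefficients of $\psi$ at $c$ satisfy $|\psi_\alpha(t,x')|\le\varrho^{-|\alpha|}$. Keep the terms with $\max_i\alpha_i<N$, where $N=\lceil d+\log_2(d/\eps)\rceil$. On the subcube the error is at most
\[
\sum_{\max_i\alpha_i\ge N}2^{-|\alpha|}\le d\,2^{d-N}\le\eps .
\]
Integrating over $t$, we find that $k(x,x')$ is within $\eps$ of
\[
\sum_{\max_i\alpha_i<N}(x-c)^\alpha\int\psi_\alpha(t,x')\,\pi(dt),
\]
which has rank at most $N^d$. Adding the ranks over the subcubes gives the claim. \qed

\section{Controlling the size of local dictionaries}\label{app:size}

\subsection{Preliminary results}

\begin{lemma}\label{lem:tree}
Consider any sweep with shift $u$, and any $u$-cube $Q$.
\begin{itemize}
\item[(a)] $Q$ meets at most one group $g$ with $\side(Q_g)\ge\side(Q)$.
\item[(b)] $Q$ meets $P(Q')$ for at most one overflowing $Q'$ with $\side(Q')\ge\side(Q)$. Moreover, the sets $P(Q')$ of distinct overflowing cubes are disjoint.
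\end{itemize}
\end{lemma}
\begin{proof}
Two $u$-cubes are nested or disjoint, and a point of $Q$ can reach a strict ancestor of $Q$ only as a member of $O(Q)$.

(a) If such a group $g$ meets $Q$, then $Q\subseteq Q_g$, and so $g\cap Q\subseteq O(Q)$. The set $O(Q)$ is never split, so it lies in a single group.

(b) If $Q'\subsetneq Q''$ both overflow, then $P(Q'')\cap Q'\subseteq O(Q')=\emptyset$. This gives disjointness. Two cubes as in the first claim would both contain $Q$ and so be nested. The set received by the larger one would then miss $Q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $m=|S|\le A$ and $G=\frac h\lambda K_S$, and let $G_0$ be the block diagonal part of $G$. Applying \eqref{eq:det} to each list gives
\begin{equation}\label{eq:low}
m\log2\le\log\det(I+G_0).
\end{equation}

We have $G_0=G-\frac h\lambda(E+E\tr)$. So $G_0=G+Z+\Delta$ for symmetric matrices $Z$ and $\Delta$ with $\operatorname{rank}Z\le2\rho$ and
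\[
\|\Delta\|\le\tfrac h\lambda\cdot2m\eps\le\tfrac T8\cdot\tfrac{2A}{4AT}=\tfrac1{16}.
\]
Write $e_j(\cdot)$ for the $j$-th largest eigenvalue. Weyl's inequality gives $e_{j+2\rho}(G_0)\le e_j(G)+\frac1{16}$ whenever $j+2\rho\le m$. Each of the other eigenvalues of $G_0$, of which there are at most $2\rho$, is at most $\operatorname{Tr}G_0\le AT$. Since $G\succeq0$,
\begin{equation}\label{eq:mid}
\log\det(I+G_0)\le2\rho L+\log\det(I+G)+m/16 .
\end{equation}

Let $X$ be the sequence of length $hm$ that repeats each point of $S$ exactly $h$ times. Then $\det(I+G)=\det(I+K_X/\lambda)$, as both equal $\det(V_S/\lambda)$. Cut $X$ into $\lceil hm/T\rceil$ pieces of length at most $T$. By Fischer's inequality the determinant is at most the product of the determinants of the pieces. Each of these is at most $e^{2\gamma}$, since extending a sequence does not decrease the determinant. Thus
\begin{equation}\label{eq:up}
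\log\det(I+G)\le2\gamma(1+hm/T)\le2\gamma+m/4 .
\end{equation}
Combining \eqref{eq:low}--\eqref{eq:up} with $\log2-\frac14-\frac1{16}>\frac13$ gives $m/3\le2\gamma+2\rho L$. For a single list, $E=0$.
\end{proof}

\subsection{Number of groups (proof of Lemma~\ref{lem:count})}
Order the $W\ge1$ overflowing cubes by non-increasing side. Say that $Q$ conflicts with an earlier cube $Q'$ if $P(Q')$ meets $3Q$. The set $3Q$ is the union of $Q$ and $3^d-1$ other $u$-cubes of the same side. By Lemma~\ref{lem:tree}(b), each of those others accounts for at most one conflict. The cube $Q$ itself accounts for none, because it already meets $P(Q)$. Greedy colouring therefore splits the overflowing cubes into $3^d$ classes with no conflict inside a class.

Fix a class with $W'$ cubes. For each of its cubes $Q$, take an independent list of length $N$ in $P(Q)$. These lists are disjoint. Concatenate them in the order above, and define $E$ as in Lemma~\ref{lem:rank}. In the block row of $Q$, the rows are indexed by points of $Q$. The columns of earlier lists are indexed by points outside $3Q$, and the other columns are zero. This block row is thus within $\eps$ of a matrix of rank at most $r$, and $E$ is within $\eps$ of a matrix of rank at most $rW'$. Lemma~\ref{lem:rank} gives
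\[
NW'\le6\gamma+6rLW'\le6\gamma+NW'/2 .
\]
Hence $W'\le12\gamma/N$ and $W\le12\cdot3^d\gamma/N$. Each overflow creates at most $2^d$ groups, so the number of groups is at most $2^dW+1\le2^{d+1}W\le a\gamma/N$. \qed

\subsection{Dimension-free bound (proof of Lemma~\ref{lem:main})}
Shifted grids are a classical tool in geometric approximation \citep{arora}. The deterministic diagonal shifts used here are due to \citet{chan}.

\textbf{A reference partition.}
For the analysis only, consider the sweep of $U$ with shift $0$ in which $Q$ overflows if and only if $P(Q)$ contains some independent list of length $M_0$. Call its groups \emph{cells}. We denote a cell by $q$ and its home cube by $Q_q$. No cell contains an independent list of length $M_0$. Since sublists of independent lists are independent,
\begin{equation}\label{eq:cell}
|S\cap q|<M_0\quad\text{for every independent list $S$ and every cell $q$.}
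\end{equation}

If the reference sweep has no overflow, then $U$ is a single cell. As $M\ge M_0$, no sweep of the algorithm overflows either. Each returns a single list, which has length at most $6\gamma$, and we are done. Otherwise, by Lemma~\ref{lem:count}, there are at most $a\gamma/M_0$ cells.

\textbf{Choosing the shift.}
Let $q$ be a cell with $\ell=\side(Q_q)\le1/\theta$. Say that $u$ \emph{cuts} $q$ if $3Q_q$ is not contained in a single $u$-cube of side $\theta\ell$. In that case the projection of $3Q_q$ on some coordinate contains a point of $-u+\theta\ell\,\mathbb Z$.

Write $\theta\ell=2^{-i}$ with $i\ge0$. For $u=j/J$,
\[
-u+\theta\ell\,\mathbb Z=\frac{2^{-i}}J\big(J\mathbb Z-2^ij\big).
\]
Since $J$ is odd, these $J$ sets are disjoint subsets of $(2^{-i}/J)\mathbb Z$. Each projection has length $3\ell<2^{-i}/J$, so it meets at most one of them. A cell is therefore cut by at most $d$ of the $J$ shifts. By averaging, some shift $u$ cuts at most $(d/J)(a\gamma/M_0)$ cells.

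Fix this shift and consider the algorithm's sweep. If it has no overflow, its size is at most $6\gamma$. Otherwise, by Lemma~\ref{lem:count}, it has at most $a\gamma/M$ groups. Each listed point $x$ lies in one list $S_g$ and in one cell $q$. We call $x$
\begin{itemize}
\item \emph{inner} if $3Q_q\subseteq Q_g$;
\item \emph{coarse} if it is not inner and $\side(Q_q)\ge\side(Q_g)/\theta$;
\item \emph{fine} if it is not inner and $\side(Q_q)<\side(Q_g)/\theta$.
\end{itemize}

\textbf{Coarse points.}
Fix $g$ and let $\ell'=\max\{\side(Q_g)/\theta,2^{-H}\}$. The cube $Q_g$ meets at most $(\theta+1)^d$ unshifted cubes of side $\ell'$. By Lemma~\ref{lem:tree}(a) for the reference sweep, each of them meets at most one cell whose home cube has side at least $\ell'$. The coarse points of $S_g$ thus lie in at most $(\theta+1)^d$ cells. By \eqref{eq:cell}, the total number of coarse points is at most
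\[
\frac{a\gamma}M\,(\theta+1)^dM_0=\gamma .
\]

\textbf{Fine points.}
Let $x\in S_g\cap q$ be fine, and let $\ell=\side(Q_q)$. Then $\theta\ell<\side(Q_g)\le2$, so $\theta\ell\le1$. The $u$-cube of side $\theta\ell$ that contains $x$ lies inside $Q_g$. As $x$ is not inner, this cube does not contain $3Q_q$. Hence $u$ cuts $q$.

Now fix a cut cell $q$. The cube $Q_q$ meets at most $2^d$ of the $u$-cubes of its own side. By Lemma~\ref{lem:tree}(a) for the algorithm's sweep, the fine points of $q$ belong to at most $2^d$ groups. By \eqref{eq:cell}, the total number of fine points is at most
\[
\frac dJ\cdot\frac{a\gamma}{M_0}\cdot2^dM_0\le\gamma .
\]

\textbf{Inner points.}
Order the groups by non-increasing side of their home cubes. Lemma~\ref{lem:tree}(a), applied to $Q_g$, shows that
\begin{equation}\label{eq:earlier}
g'\cap Q_g=\emptyset\quad\text{whenever $g'$ comes before $g$.}
\end{equation}
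Keep only the inner points of each list. The sublists are independent. Concatenate them in this order, and define $E$ as in Lemma~\ref{lem:rank}.

Suppose a cell $q$ contains an inner point of $g$. Then $q\subseteq Q_g$, so by \eqref{eq:earlier} $q$ contains no point of an earlier group. It follows that all inner points of $q$ belong to the same group $g$.

Consider the rows of $E$ indexed by these points, which lie in $Q_q$. Their entries are kernel values in the columns of groups before $g$, and zero in the other columns. By \eqref{eq:earlier}, the former columns are indexed by points outside $Q_g\supseteq3Q_q$. These rows are thus within $\eps$ of a matrix of rank at most $r$. Summing over cells, $E$ is within $\eps$ of a matrix of rank at most $r\cdot a\gamma/M_0=\gamma/L$. By Lemma~\ref{lem:rank}, there are at most $12\gamma$ inner points.

The three counts add up to at most $14\gamma$. \qed

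\section{Proofs from Section~\ref{sec:main}}\label{app:thms}

\subsection{Complexity analysis (proof of Theorem~\ref{thm:time})}

\textbf{Bounding the dictionaries.}
We claim that $\design(U,h,n)$ succeeds if $n\le T$ and $h\le n/(14\gamma)$. Indeed $h\le T/(8\gamma)$, so by Lemma~\ref{lem:rank} the list in line 1 has length at most $6\gamma\le n/h$. It can therefore overflow only if $\Mbar\le n/h$, so line 3 does not fail. If line 5 is reached, Lemma~\ref{lem:main} provides a partition of size at most $14\gamma\le n/h$.

If $n_i\ge14\gamma$, the largest power of two not exceeding $n_i/(14\gamma)$ succeeds. If $n_i<14\gamma$, any successful $h$ satisfies $h\ge1>n_i/(14\gamma)$. In each batch $i<B$, then, either all calls fail and $n_i<14\gamma$, or
\begin{equation}\label{eq:h}
h_i\ge\frac{n_i}{28\gamma}\qquad\text{and}\qquad m_i\le\frac{n_i}{h_i}\le28\gamma .
\end{equation}
Every returned list comes from a scan that did not overflow, with cap at most $\Mbar$. This proves 1). Statement 2) holds by construction, since all the evaluations of a batch are chosen before any of its feedback is used.

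\textbf{Cost of one design.}
If $h\le T/(8\gamma)$, the list in line 1 has length at most $6\gamma$. Otherwise its cap is at most $n/h+1\le9\gamma$. In both cases line 1 costs $\cO(A\min\{\gamma,\Mbar\}^2)$, and line 4 is reached only if $\Mbar\le9\gamma$.

A sweep has $H+2$ levels. On each level a candidate is assigned to its cube with $\cO(d)$ operations, and takes part in at most one scan, where it costs $\cO(M^2)$. Since $d\le M$, the $J$ sweeps cost $\cO(AJ(H+2)M^2)=\cO(A\Mbar^2)$. When they are run, this is $\cO(A\min\{\gamma,\Mbar\}^2)$.

\textbf{Total cost.}
There are $\cO(\log T\log\log T)$ calls to \design. Computing the means of a group takes $\cO(|S_g|^3+|g|(1+|S_g|))$ operations. Since $|S_g|\le\min\{|g|,28\gamma,\Mbar\}$, this sums to $\cO(A\min\{\gamma,\Mbar\}^2)$ per batch. Issuing the evaluations and averaging the feedback takes $\cO(T)$. This proves 3).

Finally, Proposition~\ref{prop:far} gives $r=2^{\cO(d^2)}L^d$. Hence $\Mbar^2=2^{\cO(d^2)}HL^{2d+2}$, and the last claim follows from $\log T\log\log T\le L^2$. \qed

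\subsection{Regret analysis (proof of Theorem~\ref{thm:regret})}

\textbf{Confidence intervals.}
We use the fixed-design argument of \citet{valko} and \citet{simple}. Fix a batch $i<B$ with a successful design, and condition on the earlier batches. The groups, the lists, $h=h_i$ and $m=m_i$ are then fixed. The average feedback at the listed points is $\bar y_j=f(x_j)+\xi\zeta_j/\sqrt h$, with $\zeta\sim\mathcal N(0,I_m)$. For $x\in g$ and $V=V_{S_g}$,
\[
\mu(x)-f(x)=-\lambda\,\phi(x)\tr V^{-1}f+\xi\langle b_x,\zeta\rangle,
\]
where $b_{x,j}=\sqrt h\,\phi(x)\tr V^{-1}\phi(x_j)$ if $x_j\in S_g$, and $b_{x,j}=0$ otherwise.

Since $V\succeq\lambda I$ and $S_g$ covers $g$, the first term has absolute value at most $\sqrt\lambda F\sigma_{S_g}(x)\le\sqrt\lambda F/\sqrt h$. For the second term,
\[
\|b_x\|^2=\phi(x)\tr V^{-1}(V-\lambda I)V^{-1}\phi(x)\le\sigma_{S_g}^2(x)\le1/h .
\]
Let $Y=\sqrt h\max_{x\in U_i}|\langle b_x,\zeta\rangle|$. A union bound gives $Y\le\sqrt{2\log(2A)}+\sqrt{2\log(1/\delta_i)}$ with probability at least $1-\delta_i$. Gaussian concentration gives $Y\le\|\zeta\|\le\sqrt m+\sqrt{2\log(1/\delta_i)}$ with probability at least $1-\delta_i$. Which of the two bounds is smaller does not depend on $\zeta$. So, with probability at least $1-\delta_i$,
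\begin{equation}\label{eq:conf}
\max_{x\in U_i}|\mu(x)-f(x)|\le\beta_i(m_i)/\sqrt{h_i}.
\end{equation}
Since $\sum_{i<B}\delta_i<\delta$, with probability at least $1-\delta$ this holds in all such batches. We work on this event.

\textbf{Gaps of the active candidates.}
Let $x^\star$ maximize $f$. By \eqref{eq:conf} and induction, $x^\star$ is never eliminated. Fix $i<B$ and write $j=B-i\ge1$.

Suppose batch $i$ has a successful design. Then every $x\in U_{i+1}$ has $f(x^\star)-f(x)\le4\beta_i(m_i)/\sqrt{h_i}$. We have $m_i\le28\gamma$, $2\log(2A)\le4\log A$ and $\log(1/\delta_i)\le j\log(2/\delta)$. By Cauchy--Schwarz, $\beta_i(m_i)\le\sqrt{28+2j}\,\Lambda\le6\sqrt j\,\Lambda$. Together with \eqref{eq:h} this gives
\begin{equation}\label{eq:gap}
f(x^\star)-f(x)\le132\,\Lambda\sqrt{j\gamma/n_i}\qquad\text{for all }x\in U_{i+1}.
\end{equation}
If instead every call fails, then $n_i<14\gamma$. All gaps are at most $2F\le2F\sqrt{14\gamma/n_i}$, so \eqref{eq:gap} holds in this case too.

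\textbf{Summing over batches.}
The definition of $B$ gives $B\ge2$ and $\frac12\log_2T\le2^{B-1}<\log_2T$. Hence $t_{B-1}\le\sqrt T/2$ and $n_1\le\sqrt T$. For $1\le j\le B-2$ we have $2^j+j\le2^{B-1}$, so $t_j>1$ and $n_{B-j}\le2t_j$. Also $n_B\le T=2t_0$. For $i<B$ and $j=B-i$ we thus have
\[
\frac{n_{i+1}}{\sqrt{n_i}}\le\frac{2t_{j-1}}{\sqrt{t_j}}=4\sqrt T\,2^{-j/2}.
\]
Batch $i+1$ evaluates only candidates of $U_{i+1}$. By \eqref{eq:gap},
\[
R_T\le2F\sqrt T+528\,\Lambda\sqrt{T\gamma}\sum_{j\ge1}\sqrt j\,2^{-j/2}\le C\Lambda\sqrt{T\gamma}
\]
for a universal constant $C$. \qed

\end{document}
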